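# Controllability and observability of the n×n×n grid: universality and a lower bound for monotone tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notarstefano and Parlangeli described the node sets that control the Laplacian dynamics of a grid graph through arithmetic and symmetry rules on the node labels. We ask how short such rules can be, modelling a rule as a circuit of AND and OR gates that reads which nodes are selected. Every two-dimensional grid has an exact rule of polynomial size. For the $n\times n\times n$ grid, every exact rule needs $2^{\Omega(n^{1/4}/\log n)}$ gates. The cause is a universality property: the kernel of any integer matrix appears as an unobservable subspace of this grid once $n$ exceeds a constant times the size of the matrix. The proof also gives a stretched-exponential monotone circuit lower bound for deciding whether real equations $\xi_a=\xi_b+\xi_c$ have only the zero solution.

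## I. Introduction

Consensus networks, quantum walks and discretized diffusion equations lead to linear systems driven by the Laplacian of a grid. Linear algebra decides in polynomial time whether such a system is controllable from a given set of nodes. A designer would rather have a rule that can be read from the positions of the nodes. This paper shows that short rules of a broad kind exist in two dimensions and cease to exist in three.

Three lines of earlier work are relevant. The first concerns rules for controllability. Paths and cycles are settled by congruences [2]. Notarstefano and Parlangeli [1] treat the simple eigenvalues of grids in the same way. For multiple eigenvalues they use sub-grids called bricks, reflection symmetries and a determinant condition. In their planar examples each node receives some symbols, and a set controls the grid exactly when its nodes have no symbol in common. They remark that the analysis extends to higher dimensions. Related results cover Cartesian products [3], zero forcing [4] and unobservable sets of discrete tori [5].

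The second line concerns the spectrum. Coincidences between eigenvalues of grids and tori are vanishing sums of roots of unity. Xie, Zhao and Zhao [6] use this to bound multiplicities on tori, and we use a general theorem on such equations [7].

The third line concerns monotone circuits. Lower bounds of the form $2^{m^{\Omega(1)}}$, for $m$ inputs, are known for the solvability of inhomogeneous linear systems [8]. Controllability is a full-rank condition, and those bounds are not known to imply one for rank. Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [9] study whether a subset of the $m$ columns of a fixed matrix has full rank. They prove a bound $2^{m^{1/3-o(1)}}$ over $\mathbb F_2$ and a bound $m^{\Omega(\sqrt{\log m})}$ over $\mathbb R$. They ask whether the real bound can be made exponential, whether the matrix can be explicit, and whether its columns can have bounded support [9, Section 1.3].

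We prove three results. First, every planar grid has an exact monotone test of polynomial size (Theorem III.1). Second, single nodes of the $n\times n\times n$ grid can impose arbitrary equations $\xi_a=\xi_b+\xi_c$ on about $n/6$ unknowns, while all other modes stay controllable (Theorem IV.2). This holds for all large $n$, including primes, for which the cube is already an elementary brick. Third, exact monotone tests for this grid need $2^{\Omega(n^{1/4}/\log n)}$ gates (Theorem V.4). The main step, Theorem V.3, gives a bound $2^{m^{\Omega(1)}}$ for an explicit real matrix with at most three nonzero entries per column, and so answers the three questions of [9].

Section II sets up the problem and Section III treats planar grids. Sections IV and V contain the universality theorem and the lower bound. The Appendix states the two external theorems used in the proofs.

*Notation.* We write $[n]=\{1,\dots,n\}$ and regard vectors as functions on the nodes. All constants, including those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. A *sum equation* in real unknowns $\xi_1,\dots,\xi_k$ is an equation $\xi_a=\xi_b+\xi_c$, where the indices need not be distinct.

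## II. Problem set-up and preliminaries

### A. Grid induced systems and monotone tests

Let $G=P_{n_1}\Box\cdots\Box P_{n_d}$ be a Cartesian product of paths, with $N$ nodes and Laplacian $L$. For a node set $S$, let $B_S$ have the columns $e_v$, $v\in S$. We consider the system $\dot f=-Lf+B_S\mathbf u$ with output $B_S^Tf$.

By the Popov–Belevitch–Hautus lemma, the unobservable subspace $X_{no}(S)$ is spanned by the eigenvectors of $L$ that vanish on $S$. It is also the orthogonal complement of the controllable subspace. We say that $S$ *controls* $G$ if $X_{no}(S)=\{0\}$. This is equivalent to observability from $S$.

**Definition II.1 (Monotone tests).** A *monotone circuit* is built from Boolean inputs, constants, and two-input AND and OR gates. Its *size* is its number of gates. A *monotone test* for $G$ is such a circuit with one input "$v\in S$" for each node $v$. The test is *sound* if every set it accepts controls $G$. It is *exact* if it accepts precisely the sets that control $G$.

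The test may depend on $G$ in any way, so factorizations, symmetries and polynomial evaluations computed in advance cost nothing. A symbol rule as in [1] is a monotone test: for every symbol, some selected node must lack it. Zero forcing is a sound monotone test of polynomial size.

### B. Eigenstructure of grids

The path $P_n$ has eigenvalues and eigenvectors
$$\lambda_a=2-2\cos\frac{\pi a}{n},\qquad \phi_a(x)=\cos\frac{\pi a(x-\frac12)}{n},\qquad 0\le a<n .$$
Products of these vectors form an eigenbasis of the grid, and the eigenvalues add.

Let $\mathcal H_g$ be the space of odd, $2g$-periodic functions $\mathbb Z\to\mathbb R$. Their values at $1,\dots,g-1$ are free and determine the rest. The functions $\sin(\pi jt/g)$, $0<j<g$, form a basis. For any odd function $h$, put
$$W_h(x,y)=(-1)^y\,\big[h(x+y-1)-h(x-y)\big].$$
This function is unchanged by $x\mapsto1-x$ and by $y\mapsto1-y$. The product formula for sine and cosine gives a discrete form of d'Alembert's formula:
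$$\cos\big(\theta(x-\tfrac12)\big)\cos\big((\pi-\theta)(y-\tfrac12)\big)=-\tfrac12W_h(x,y)\quad\text{for } h(t)=\sin\theta t. \tag{1}$$

For $\omega\in(\mathbb C^*)^d$, write $\gamma_i=\omega_i+\omega_i^{-1}$. Call $\omega$ *paired* if $\gamma_i+\gamma_j=0$ for some $i\ne j$.

**Lemma II.2 (Frequencies of an eigenvalue).** There is an integer $C_0$ with the following property. For $d\in\{2,3\}$ and any real $\lambda$, consider the solutions in roots of unity of $\sum_i\gamma_i=2d-\lambda$. All but at most $C_0$ of them are paired or, if $d=3$, lie on one of the eight curves
$$\omega_2^{\pm1}=\rho\,\omega_1,\qquad \omega_3^{\pm1}=\rho^2\omega_1,\qquad \rho=e^{\pm2\pi\mathrm i/3}, \tag{2}$$
where the three signs are independent.

*Proof.* After clearing denominators, the equation has degree at most four. By Theorem A.1, all but a bounded number of its solutions in roots of unity lie in a positive-dimensional torsion coset of solutions. For such an $\omega$, there is a nonzero $e\in\mathbb Z^d$ for which $\sum_i(\omega_it^{e_i}+\omega_i^{-1}t^{-e_i})$ is constant in $t$.

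The coefficient of the highest power of $t$ gives $\sum\omega_i^{\operatorname{sgn}e_i}=0$, summed over the indices that maximize $|e_i|$. If this sum has two terms, then $\omega$ is paired. If it has three, they are the vertices of an equilateral triangle, which gives (2). ∎

## III. Controllability and observability of planar grids

Let $G=P_{n_1}\Box P_{n_2}$ and $g=\gcd(n_1,n_2)$. Given $S$, define a graph $\Gamma(S)$ on $\mathbb Z/2g\mathbb Z$. Each node $(x,y)\in S$ contributes the edges $\{x+y-1,\;x-y\}$ and $\{1-x-y,\;y-x\}$.

**Theorem III.1 (Short tests in the plane).**

1. No eigenvector of eigenvalue $4$ vanishes on $S$ if and only if every vertex $t$ of $\Gamma(S)$ is in the same component as $-t$.
2. The grid $G$ has an exact monotone test of size $N^{O(1)}$.

*Proof.* A product eigenvector with indices $(a,b)$ has eigenvalue $4$ exactly when $a/n_1+b/n_2=1$. The possible values of $a/n_1$ are then $j/g$ with $0<j<g$. By (1), the map $h\mapsto W_h$ is an isomorphism from $\mathcal H_g$ onto this eigenspace.

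The vector $W_h$ vanishes on $S$ exactly when $h$ is constant on the components of $\Gamma(S)$. Negation permutes these components. So a nonzero odd $h$ of this kind exists exactly when some component differs from its negative. This proves the first statement. Its condition is computed by Warshall's transitive closure recursion, with $O(N+g^3)$ gates.

A paired solution in two variables forces $\lambda=4$. By Lemma II.2, every other eigenvalue has multiplicity $\mu\le C_0$. No eigenvector of such an eigenvalue vanishes on $S$ exactly when $S$ contains $\mu$ nodes whose evaluations are independent on the eigenspace. This is an OR of at most $N^{C_0}$ conjunctions of bounded length. The AND over all eigenvalues is the required test. ∎

## IV. Unobservable subspaces of the cube

In this section $G=P_n\Box P_n\Box P_n$, and coordinate indices are read modulo $3$.

### A. Reduction to diagonal waves

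For $x\in\mathbb Z^3$ put $\sigma_i=x_{i+1}+x_{i+2}-1$. Conversely, integers $\sigma_1,\sigma_2,\sigma_3$ with odd sum determine a point $\langle\sigma_1,\sigma_2,\sigma_3\rangle$, with coordinates
$$x_i=(\sigma_{i+1}+\sigma_{i+2}-\sigma_i+1)/2 .$$
For $0\le\ell<n$ and a triple $h=(h_1,h_2,h_3)$ of odd functions, define
$$F_{\ell,h}(x)=\sum_{i=1}^3\phi_\ell(x_i)\,W_{h_i}(x_{i+1},x_{i+2})=\sum_{i=1}^3(-1)^{x_{i+2}}\phi_\ell(x_i)\big[h_i(\sigma_i)-h_i(\sigma_{i+2}-\sigma_{i+1})\big]. \tag{3}$$
If all $h_i\in\mathcal H_n$, this vector lies in the eigenspace of $4+\lambda_\ell$.

Put $K=C_0+60$ and assume $n\ge2K+2$. The *tube* is the set of nodes within sup-distance $K$ of some node $(j,j,j)$ with $1\le j\le n/3+1$. It has $O(n)$ nodes.

**Lemma IV.1 (Eigenvectors vanishing on the tube).** Every eigenvector $f$ that vanishes on the tube equals $F_{\ell,h}$ for some $\ell$ and some $h\in\mathcal H_n^3$.

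*Proof.* Extend $f$ to $\mathbb Z^3$ through its expansion in product eigenvectors. Then
$$f(x)=\sum_{\omega\in\Omega}\hat f(\omega)\,\omega_1^{x_1}\omega_2^{x_2}\omega_3^{x_3},$$
where all $\hat f(\omega)\neq0$ and $\Omega$ consists of triples of $2n$-th roots of unity solving the equation of Lemma II.2.

The extension is invariant under each reflection $x_i\mapsto1-x_i$. Hence $\Omega$ is invariant under inversion of any coordinate. Also, $f$ vanishes within distance $K$ of $(j,j,j)$ for every integer $j$ with $-n/3\le j\le n/3+1$.

Let $Q=\sum_eQ_e\omega^e$ be a Laurent polynomial whose exponents have absolute value less than $K$. The function
$$(Qf)(x):=\sum_eQ_ef(x+e)=\sum_{\omega\in\Omega}\hat f(\omega)Q(\omega)\,\omega^x$$
vanishes within distance $1$ of the same diagonal points. On this set, $x_1+x_2+x_3$ takes at least $2n$ consecutive values.

Suppose an unpaired $\omega^*\in\Omega$ lies on exactly one of the curves (2). After inverting coordinates, that curve is $\{(t,\rho t,\rho^2t)\}$. Let $Q$ be the product of the following factors, each chosen to be nonzero at $\omega^*$:

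- $\prod_{i<j}(\gamma_i+\gamma_j)$;
- one defining binomial of each of the other seven curves;
- one linear factor vanishing at each of the at most $C_0$ unpaired points of $\Omega$ that lie on no curve.

Then $Q$ vanishes at all points of $\Omega$ off the chosen curve. Therefore
$$(Qf)(x)=\rho^{x_2+2x_3}\sum_{t^{2n}=1}c_t\,t^{x_1+x_2+x_3},$$
with $c_t\ne0$ for $t=\omega_1^*$. Such a sum cannot vanish at $2n$ consecutive exponents, a contradiction.

Two of the curves (2) share at most two points. So $\Omega$ has at most $C_0+56$ unpaired points. If $\omega^*$ is one of them, multiply $\prod_{i<j}(\gamma_i+\gamma_j)$ by one linear factor for each of the others. This gives a $Q$ that is nonzero on $\Omega$ only at $\omega^*$. Then $Qf$ vanishes nowhere, again a contradiction.

Thus every point of $\Omega$ is paired. Every product eigenvector occurring in $f$ therefore has two indices with sum $n$. Its third index $\ell$ is determined by the eigenvalue $4+\lambda_\ell$. Formula (1) completes the proof. ∎

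### B. Nodes that impose sum equations

**Theorem IV.2 (Universality).** There is a constant $C$ such that the following holds for all $k\ge1$ and $n\ge6k+C$. There are a set $S_0$ of at most $Cn$ nodes, distinct nodes $v_a$ and $v_{abc}$ outside $S_0$ (for $a,b,c\in[k]$), and a linear map $\xi\mapsto f_\xi$ from $\mathbb R^k$ to the eigenspace of $4$, such that
$$X_{no}(S_0)=\{f_\xi:\xi\in\mathbb R^k\},\qquad f_\xi(v_a)=\xi_a,\qquad f_\xi(v_{abc})=\pm(\xi_a-\xi_b-\xi_c).$$
Consequently, $S_0\cup\{v_{abc}:(a,b,c)\in E\}$ controls the cube if and only if the sum equations indexed by $E$ have only the zero solution.

*Proof.* Let $u$ be the least even integer with $u\ge2n/3+2K+2$, and put $t_j=u+2j$. If $C\ge6K+21$, then $t_k+1\le n-2$. For $j\in[k]$, call $t_j+1$ *reserved* in direction $1$, and call $t_j$ reserved in directions $2$ and $3$.

Any $\sigma_1,\sigma_2,\sigma_3$ between $u-2$ and $n-2$ with odd sum define a node of $G$, and their differences are at most $u$ in absolute value. Let $S_0$ consist of:

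- the tube;
- for each direction $i$ and each $t$ with $4\le t\le n+1$ that is not reserved in that direction, the *face node* with $x_i=1$, $x_{i+1}=\lceil\frac{t+1}2\rceil$, $x_{i+2}=\lfloor\frac{t+1}2\rfloor$;
- for each $j\in[k]$ and $u'\in\{u-2,u\}$, the *link nodes* $\langle t_j+1,t_j,u'\rangle$ and $\langle t_j+1,u',t_j\rangle$.

This set has $O(n)$ nodes. Let $f$ be an eigenvector vanishing on it. By Lemma IV.1, $f=F_{\ell,h}$ with $h\in\mathcal H_n^3$. Put $\theta=\pi\ell/n$ and $\gamma=2\cos\theta$. Note that $\phi_\ell(1)\ne0$.

*Step 1: normalization at the corner.* The functional $\psi\mapsto\psi(2)-(\gamma-1)\psi(1)$ annihilates $\phi_\ell$. Apply it to $f$ in both variables $x_{i+1},x_{i+2}$, with $x_i=1$. Only the $i$-th term of (3) survives. Since $f$ vanishes on $\{1,2\}^3$, we get
$$h_i(3)=(\gamma^2-1)h_i(1).$$
Let $\tilde h_i$ be the odd solution of
$$\psi(t+2)+\psi(t-2)=(\gamma^2-2)\psi(t) \tag{4}$$
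that agrees with $h_i$ at $1$ and $2$. By the preceding identity it also agrees at $3$.

Hence $F_{\ell,\tilde h}$ agrees with $f$ on $\{1,2\}^3$, so it vanishes there. By reflection it vanishes on $\{-1,0,1,2\}^3$. It satisfies (4) in each variable, so it is identically zero. Therefore $f=F_{\ell,h'}$, where each $h_i'=h_i-\tilde h_i$ is odd and vanishes for $|t|\le3$.

*Step 2: the face nodes.* At the face node for $(i,t)$ we have $\sigma_i=t$, and the coefficient of $h_i'(t)$ in (3) is $\pm\phi_\ell(1)\neq0$. The other five arguments have absolute value at most $\lceil\frac{t+1}2\rceil\le\min(t-1,u)$. No index up to $u$ is reserved. Induction on $t$ now gives $h_i'(t)=0$ for every unreserved $t$ with $0\le t\le n+1$.

In particular, $\tilde h_i=h_i$ at $n-1$, $n$ and $n+1$. The function $j\mapsto\tilde h_i(n+j)+\tilde h_i(n-j)$ therefore vanishes at $j=-1,0,1$. It vanishes at $j=2$ by (4) at $t=n$. Since it solves (4), it is zero. Thus $\tilde h_i$ is $2n$-periodic and $h_i'\in\mathcal H_n$. It follows that $h'$ is determined by its reserved values.

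*Step 3: the link nodes.* Let $\sigma_1$ be odd and $\sigma_2,\sigma_3$ even, all between $u-2$ and $n-2$. Then $x_2\equiv x_3\not\equiv x_1\pmod 2$, and (3) becomes
$$(-1)^{x_3}f(x)=\phi_\ell(x_1)h_1'(\sigma_1)-\phi_\ell(x_2)h_2'(\sigma_2)+\phi_\ell(x_3)h_3'(\sigma_3). \tag{5}$$
At $\langle t_j+1,t_j,u'\rangle$ we have $x_1=u'/2$ and $x_2=u'/2+1$. The two values of $u'$ give two homogeneous equations in $h_1'(t_j+1)$ and $h_2'(t_j)$. Up to sign, their determinant is
$$\phi_\ell(u/2)^2-\phi_\ell(u/2-1)\,\phi_\ell(u/2+1)=\sin^2\theta .$$
The other two link nodes give the same determinant for $h_1'(t_j+1)$ and $h_3'(t_j)$. If $\ell\ne0$, all reserved values vanish and $f=0$, which is impossible. So $\ell=0$, and the link equations say exactly that
$$h_1'(t_j+1)=h_2'(t_j)=-h_3'(t_j)=:\xi_j. \tag{6}$$

*Step 4: the converse.* Given $\xi\in\mathbb R^k$, define $h'\in\mathcal H_n^3$ by (6), with value zero at all unreserved indices in $[n-1]$. Put $f_\xi=F_{0,h'}$. On the tube all arguments in (3) are at most $u$ in absolute value, so $f_\xi$ vanishes there. It vanishes on the face and link nodes by the formulas in Steps 2 and 3. This identifies $X_{no}(S_0)$.

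Finally, let $v_{abc}=\langle t_a+1,t_b,t_c\rangle$. Let $v_a$ be whichever of $\langle t_a+1,u,u\rangle$ and $\langle t_a+1,u,u-2\rangle$ has $x_3$ even. The stated values follow from (5). They are nonzero linear forms in $\xi$, so these nodes lie outside $S_0$. ∎

**Corollary IV.3 (Kernels of integer matrices).** Let $A$ be an integer matrix with $p$ columns whose nonzero entries have $\beta$ binary digits in total. If $n\ge6(p+2\beta+1)+C$, there is a set $S$ of $O(n)$ nodes of the cube such that restriction to $p$ suitable nodes maps $X_{no}(S)$ isomorphically onto $\ker A$.

*Proof.* The equation $\xi_a=\xi_a+\xi_a$ forces $\xi_a=0$. Start from the $p$ given unknowns and one unknown forced to be zero. Evaluate the rows of $A$ by doubling, adding and subtracting. This takes at most $2\beta$ operations, each of which defines a new unknown by one sum equation. Force the value of each row to be zero and apply Theorem IV.2. ∎

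As an example, take $k=4$ and add $v_{211},v_{321},v_{422},v_{431}$ to $S_0$. The vector $\xi=(1,2,3,4)$ survives, so the cube is uncontrollable because $2+2=3+1$. Moving the last node to $v_{432}$ makes it controllable.

## V. Lower bound for monotone tests

We use the approximation method of Razborov [10] and Alon–Boppana [11], in the robust sunflower form of [12]. Building hard instances from a locally consistent system is the idea of lifting [13], [8], [14]. A system of full rank must constrain every unknown, so we tile the unknowns with disjoint copies of the hard system. The resulting counting argument is related to the matching sunflowers of [15].

### A. A system that looks solvable locally

The next lemma adapts the closure argument for expanders used in proof complexity [16].

**Lemma V.1 (Local solutions).** For every integer $w\ge3$ there is a system $H$ of sum equations on a set $Z$ of unknowns, with $|H|=|Z|=O(w)$ and three distinct unknowns in each equation. There are also nonempty sets $R_I\subset\mathbb Z^I$, for all $I\subseteq Z$ with $|I|\le2w$, such that:

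- (a) $H$ has only the zero solution;
- (b) for $I'\subseteq I$, restriction maps $R_I$ onto $R_{I'}$;
- (c) every member of $R_I$ satisfies the equations of $H$ whose unknowns all lie in $I$;
- (d) each set $\Sigma_i:=R_{\{i\}}$ has at most seven elements, and $0\notin\Sigma_i$ for some $i$.

*Proof.* Put $q=2^{24}w$ and take *primary* unknowns $\zeta_1,\dots,\zeta_q$. For each $i\in[q]$, independently choose distinct random indices $j_1,\dots,j_7\ne i$. Form the *long equation*
$$\zeta_{j_1}+\dots+\zeta_{j_6}+d_i\zeta_i=\zeta_{j_7},$$
where the sign $d_i$ will be fixed below.

Consider $j\le32w$ long equations and reveal their $7j$ random indices in turn. Each repeats an unknown already present with conditional probability at most $16j/q$. Covering fewer than $6j$ unknowns requires more than $2j$ repeats. The probability that this happens for some such set is at most
$$\sum_{j=1}^{32w}\binom qj2^{7j}\Big(\frac{16j}q\Big)^{2j}\le\sum_{j\ge1}\Big(\frac e{16}\Big)^j<1 .$$
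Fix a choice for which it does not happen.

Call an unknown *private* in a set $F$ of long equations if it occurs in exactly one of them. For $|F|\le32w$, the number of private unknowns is at least $2\cdot6|F|-8|F|=4|F|$.

The determinant of the long system is multilinear in $d_1,\dots,d_q$, and $d_1\cdots d_q$ has coefficient $1$. So it is nonzero for some $d\in\{\pm1\}^q$, which we fix. For each long equation, introduce five unknowns for the partial sums $\zeta_{j_1}+\dots+\zeta_{j_l}$, $2\le l\le6$. This splits it into six sum equations. The resulting system $H$ has $6q$ unknowns and $6q$ equations, and satisfies (a).

Let $U$ be a set of at most $16w$ primary unknowns. Call $F$ *$U$-tight* if $|F|\le32w$ and each equation of $F$ has at most three private unknowns outside $U$. Then $4|F|\le3|F|+|U|$, so $|F|\le16w$. It follows that the union of two $U$-tight sets is $U$-tight. Hence there is a largest one, $\operatorname{cl}(U)$, and it is increasing in $U$.

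We claim the following. If $F\supseteq\operatorname{cl}(U)$ and $|F|\le32w$, then any $\zeta\in\{\pm1\}^q$ solving $\operatorname{cl}(U)$ can be changed outside $U$ into a sign vector solving $F$.

Indeed, if $F\neq\operatorname{cl}(U)$, then $F$ is not tight. So some equation of $F$ has four private unknowns outside $U$, and this equation cannot belong to $\operatorname{cl}(U)$. Solve the other equations by induction on $|F|$. Then choose those four signs to cancel its other four terms. This proves the claim.

For $|I|\le2w$, let $U_I$ contain the primary unknowns in $I$, together with all eight unknowns of each long equation that has a partial sum in $I$. Then $|U_I|\le16w$. A sign vector assigns values to all of $Z$, and its values on $I$ depend only on its coordinates in $U_I$. Let $R_I$ be the set of assignments to $I$ that come from sign vectors solving $\operatorname{cl}(U_I)$.

The claim and the monotonicity of $\operatorname{cl}$ give (b). Since $\operatorname{cl}(\emptyset)=\emptyset$, every $R_I$ is nonempty. Each equation of $H$ contains a partial sum. If its unknowns lie in $I$, the corresponding long equation is $U_I$-tight by itself, which gives (c). Primary unknowns take values in $\{\pm1\}$, and a sum of at most six signs takes at most seven values, which gives (d). ∎

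### B. Patterns and their compression

Let $w$ be large, let $B$ be the constant of Theorem A.2, and put
$$\varepsilon=w^{-13w},\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad r=14BJ\log(2w),\qquad m=\lceil16wr^2\rceil .$$
The set of *positions* is $V=Z\times[m]$, so $|V|=O(w^4\log^4w)$. The *class* of the position $(i,\alpha)$ is $i$. We use two random objects.

- A *tiling* $\pi$ consists of independent uniform permutations $\pi_i$ of $[m]$, one for each class. The *row* of $(i,\alpha)$ is $\pi_i(\alpha)$.
- A *labelling* $y$ gives each position of class $i$ an independent uniform value in $\Sigma_i$.

A *pattern* $T$ is a set $V(T)$ of at most $2w$ positions, partitioned into blocks so that no block contains two positions of the same class. Its size is $|T|=|V(T)|$.

We write $\pi\models T$ if each block lies in one row. We write $y\models T$ if the values of $y$ on each block lie in $R_I$, where $I$ is the set of classes of that block. A family of patterns is satisfied if one of its members is.

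Write $T'\preceq T$ if $T'$ is obtained from $T$ by deleting positions. Deletion preserves both kinds of satisfaction, by (b). Deleting a block of size one changes neither kind.

**Lemma V.2 (Compression).** For every family $\mathcal G$ of patterns there is a family $\mathcal G^\circ$ of patterns of size at most $w$ such that
$$\Pr(\pi\models\mathcal G,\ \pi\not\models\mathcal G^\circ)\le2^{-w},\qquad \Pr(y\models\mathcal G^\circ,\ y\not\models\mathcal G)\le14^{-w}.$$

*Proof.* Start from $\mathcal G^*=\mathcal G$. While some pattern $T\notin\mathcal G^*$ has $\Pr(y\models T,\ y\not\models\mathcal G^*)\le\varepsilon$, add it to $\mathcal G^*$. When this stops, let $\mathcal G^\circ$ consist of the members of size at most $w$.

There are at most $(2w|V|+1)^{2w}\le w^{12w}$ patterns. So the second probability is at most $w^{-w}\le14^{-w}$.

For the first probability, let $e(T)$ be $|T|$ minus the number of blocks, and put $\nu(T)=(2w)^{-e(T)}$. Let $\mathcal M_l$ be the set of $\preceq$-minimal members of $\mathcal G^*$ that have size $l$. We claim that
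$$\sum_{T\in\mathcal M_l}\nu(T)\le r^l. \tag{7}$$

Suppose not. For a pattern $D$ with $|D|\le l$, let $\mu(D)$ be the sum of $\nu(T)$ over all $T\in\mathcal M_l$ with $D\preceq T$. Choose $D$ of largest size such that
$$\mu(D)>r^{\,l-|D|}\nu(D).$$
The empty pattern qualifies, and no pattern of size $l$ does. Thus $|D|<l$.

Draw $T\in\mathcal M_l$ with $D\preceq T$ with probability $\nu(T)/\mu(D)$. Let $U$ be a nonempty set of at most $l-|D|$ positions outside $V(D)$. Let $D'$ range over the patterns on $V(D)\cup U$ with $D\preceq D'$. Each added position either opens a block, leaving $\nu$ unchanged, or joins one of at most $2w$ blocks, dividing $\nu$ by $2w$. Hence $\sum_{D'}\nu(D')\le2^{|U|}\nu(D)$. The maximality of $D$ gives
$$\Pr\big(U\subseteq V(T)\big)=\sum_{D'}\frac{\mu(D')}{\mu(D)}\le\Big(\frac2r\Big)^{|U|}. \tag{8}$$
For larger $U$ this probability is zero.

Now fix values of $y$ on $V(D)$ that satisfy $D$. Apply (b) block by block. For each possible $T$, we obtain an assignment $A_T$ to $V(T)\setminus V(D)$ that completes these values to ones satisfying $T$. View $A_T$ as a set of pairs (position, value).

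By (8), Theorem A.2 applies to the random set $A_T$ with $\kappa=r/2$, size bound $2w$ and $p=1/(7J)$. Let $Y$ be the union of $J$ independent random sets of pairs of density $p$. Then $Y$ contains some $A_T$ with probability at least $1-\varepsilon$. Each pair belongs to $Y$ independently, with probability at most $1/7$.

One position $v\notin V(D)$ at a time, replace the pairs of $Y$ at $v$ by the single pair $(v,y_v)$. This cannot decrease the probability of containing some $A_T$. To see this, condition on all other positions, and recall that each $A_T$ has at most one pair at $v$. Either the event already holds, or it asks for a value at $v$ from some set $\Delta\subseteq\Sigma_i$, where $i$ is the class of $v$. The latter has probability at most $|\Delta|/7$ before the replacement, and $|\Delta|/|\Sigma_i|$ after it.

It follows that $\Pr(y\models D,\ y\not\models\mathcal G^*)\le\varepsilon$. So $D\in\mathcal G^*$, which contradicts the minimality of the patterns $T$. This proves (7).

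A minimal member $T$ of $\mathcal G^*$ has no block of size one, because deleting that block would give another member. Hence $e(T)\ge|T|/2$. Reveal the rows of its positions block by block. Each position other than the first in its block must receive one prescribed row, and it has at least $m-2w\ge m/2$ equally likely rows available. Thus
$$\Pr(\pi\models T)\le(2/m)^{e(T)}=\nu(T)\,(4w/m)^{e(T)}\le\nu(T)\,(2r)^{-|T|}.$$
If $\pi$ satisfies $\mathcal G$ but not $\mathcal G^\circ$, it satisfies a minimal member of $\mathcal G^*$ of size greater than $w$. By (7), this has probability at most $\sum_{l>w}2^{-l}=2^{-w}$. ∎

### C. Sum equations and controllability

Call a system *determined* if its only real solution is zero.

**Theorem V.3 (Lower bound for sum equations).** There is $c>0$ with the following property. For every large $k$ there is a probability distribution on determined systems of $k$ sum equations in $k$ unknowns. Consider any monotone circuit of size $s$, with one input for each sum equation, that accepts only determined systems. It accepts a system drawn from this distribution with probability at most $s\,2^{-ck^{1/4}/\log k}$.

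*Proof.* Choose $w\ge ck^{1/4}/\log k$ with $|V|\le k$, and identify $V$ with some of the unknowns. Force each remaining unknown to be zero by its equation $\xi_a=\xi_a+\xi_a$, and set these inputs to $1$. Call an equation on $V$ *admissible* if replacing its positions by their classes gives an equation of $H$. Keep the admissible inputs and set all other inputs to $0$.

A tiling $\pi$ selects the admissible equations whose positions lie in one row. These form $m$ disjoint copies of $H$ that cover $V$. With the forced equations, this is a determined system $E(\pi)$ of $k$ equations. This is our distribution.

A labelling $y$ selects all admissible equations that it satisfies. By (d), $y\ne0$. So the resulting system $E(y)$ is not determined, and the circuit rejects it.

We assign to each wire a family of patterns of size at most $w$.

- An input receives the pattern whose only block consists of its three positions. The constant $1$ receives the empty pattern, and the constant $0$ receives no pattern.
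- An OR gate with incoming families $\mathcal F_1,\mathcal F_2$ receives $(\mathcal F_1\cup\mathcal F_2)^\circ$.
- An AND gate receives $\mathcal G^\circ$, where $\mathcal G$ consists of the joins of a member of $\mathcal F_1$ with a member of $\mathcal F_2$. A join takes all blocks of the two patterns and merges overlapping ones. It is discarded if a merged block has two positions of one class.

A tiling that satisfies two patterns satisfies their join, which in that case is not discarded. A labelling that satisfies a join satisfies both patterns, by (b).

Call $\pi$ or $y$ *bad* if the corresponding event of Lemma V.2 occurs at some gate. These have probabilities at most $s2^{-w}$ and $s14^{-w}$. Induction through the circuit, using (c) at the inputs, gives two implications for every wire:

- if $\pi$ is not bad and the wire is true on $E(\pi)$, then $\pi$ satisfies its family;
- if $y$ is not bad and satisfies its family, then the wire is true on $E(y)$.

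We may assume $s<2^w$. Suppose the output family contains a pattern. Then $y$ satisfies it with probability at least $7^{-w}>s14^{-w}$. So the circuit accepts some $E(y)$, which is impossible. The output family is therefore empty, and $E(\pi)$ is accepted only when $\pi$ is bad. This has probability at most $s2^{-w}$. ∎

In the terms of [9], Theorem V.3 bounds the full-rank function of the real matrix whose $k^3$ columns are the vectors $e_a-e_b-e_c$. We now transfer it to the grid.

**Theorem V.4 (Lower bound for the cube).** There is $c'>0$ such that, for all large $n$, every exact monotone test for $P_n\Box P_n\Box P_n$ has size at least
$$2^{\,c'n^{1/4}/\log n}.$$
More strongly, there is a probability distribution on controlling sets of $O(n)$ nodes under which every sound monotone test of size $s$ accepts with probability at most $s\,2^{-c'n^{1/4}/\log n}$.

*Proof.* Apply Theorem IV.2 with $k=\lfloor(n-C)/6\rfloor$. In a sound test, set the inputs of $S_0$ to $1$, keep the inputs $v_{abc}$, and set all others to $0$. The resulting circuit accepts only determined systems. Theorem V.3, applied to the sets $S_0\cup\{v_{abc}:(a,b,c)\in E(\pi)\}$, gives the second statement. An exact test accepts all of these sets, which gives the first. ∎

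**Remark V.5 (Higher dimensions).** The same size bound holds for exact tests of any grid with three sides equal to $n$. Write that grid as $G\Box G'$, where $G$ is the cube. Each of its eigenvectors has the form $\sum_jf_j\otimes\psi_j$, where the $\psi_j$ form an eigenbasis of $G'$ and each $f_j$ is zero or an eigenvector of $G$. Hence $S$ controls $G$ exactly when the set of all nodes lying over $S$ controls $G\Box G'$. Identifying the inputs over each node of $G$ turns an exact test for $G\Box G'$ into one for $G$.

## VI. Conclusions

Exact AND/OR rules of polynomial size exist for all planar grids, and do not exist for the grids $n\times n\times n$. The determinant condition of [1] remains valid in three dimensions, but it then contains the rank problem for arbitrary integer matrices. No precomputation of bricks and symmetries can turn it into a monotone rule of polynomial size.

The lower bound is unconditional, and it concerns monotone tests only: elimination still decides controllability in polynomial time. We have not determined the best exponent in Theorem V.4, nor which three-dimensional grids with unequal sides admit short tests.

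## Appendix: Previous results used in the proofs

A *torsion coset* in $(\mathbb C^*)^d$ is a translate of a connected algebraic subgroup by a point whose coordinates are roots of unity.

**Theorem A.1 ([7, Theorem 1.1]).** Let $d\ge2$. The zero set in $(\mathbb C^*)^d$ of a nonzero complex polynomial contains finitely many maximal torsion cosets. Their number is bounded in terms of $d$ and the degree alone.

Finiteness is due to Laurent, and the first bound of this uniform kind to Schmidt; see [7].

**Theorem A.2 (Spread lemma; [17], building on [18]).** There is a constant $B\ge1$ with the following property. Let $A$ be a random subset of a finite set $X$, with $|A|\le l$ for some $l\ge2$. Suppose $\Pr(U\subseteq A)\le\kappa^{-|U|}$ for all $U\subseteq X$, and $p=B\kappa^{-1}\log l\le1$. Select each element of $X$ independently with probability $p$. Then, with probability at least $1/2$, the selected set contains a possible value of $A$.
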